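# BANDWIDTH SELECTION FOR SMOOTH BACKFITTING: OPTIMALITY WITHOUT SMOOTHNESS, AND AN $n^{-1/10}$ LIMIT LAW FOR SMOOTH COMPONENTS

Claude

*Autonomous unpublished manuscript*

We study bandwidth selection for Nadaraya–Watson and local linear smooth backfitting, with a fixed number of covariates, a design density bounded away from zero and infinity, and bounded conditional fourth moments. Cross-validation and a leverage-corrected penalized least squares criterion are shown to be asymptotically optimal over nearly all bandwidths with $h_j\to0$ and $nh_j\to\infty$. No smoothness is needed, and for unweighted loss the regression function need not be additive. Suppose further that the components are twice continuously differentiable, the bivariate design densities are Lipschitz and the leading bias is nondegenerate. Then the relative distance to the loss-minimizing bandwidth is asymptotically normal at the rate $n^{-1/10}$ conjectured by Mammen and Park [*Ann. Statist.* **33** (2005) 1260–1294], and the excess loss has exact order $1/n$. For Nadaraya–Watson fits this requires a loss that omits a fixed boundary region. In the smooth setting, the uncorrected criterion of Mammen and Park is optimal if and only if an explicit balance condition holds.

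**1. Introduction.** Additive models allow a regression on several covariates to be fitted with univariate accuracy. Smooth backfitting, due to Mammen, Linton and Nielsen [14], attains this accuracy by kernel methods. It uses one bandwidth per covariate. This paper asks how well these bandwidths can be chosen from the data.

Let $(X^i,Y^i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X$ has density $p$ on $I=[0,1]^d$. Write

$$Y=m(X)+\varepsilon,\qquad m(x)=m_1(x_1)+\cdots+m_d(x_d),\tag{1.1}$$

where $m$ is the additive function closest to $Y$ in mean square. Thus $E(\varepsilon|X_j)=0$ for all $j$. The additive model is correct if $E(\varepsilon|X)=0$. Let $P_n$ denote the sample average. For a weight function $w$ put $\|g\|_w^2=\int g^2wp$. We measure the error of a fit $\widehat m$ with bandwidths $h=(h_1,\dots,h_d)$ by

$$ASE(h)=P_n\{w(\widehat m-m)^2\},\qquad ISE(h)=\|\widehat m-m\|_w^2 .$$

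The closest earlier work is Mammen and Park [15]. They introduced a penalized least squares criterion $PLS$ and stated that its minimizer is within $o_p(n^{-1/5})$ of the minimizer of $ASE$. They assume a correct model with twice continuously differentiable components, and they search only over bandwidths of order $n^{-1/5}$. They left a wider search range open. They also conjectured that $PLS$ works under misspecification, that it is equivalent to cross-validation, and that its relative error is $O_p(n^{-1/10})$.

We address these four questions under the assumptions listed in Section 4.1. Theorem 2.1 proves optimality of cross-validation and of a corrected criterion $PLS^*$ over a range that contains $[n^{-a},n^{-b}]^d$ for all $0<b<a<1$. The components and the design density may be discontinuous. For $w\equiv1$ the model may be misspecified. For smooth components with nondegenerate bias, Theorem 3.1 gives the limit laws of the relative bandwidth error and of the excess loss. It also shows that the two selectors agree to second order.

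The original $PLS$ shares these properties under a balance condition. Theorem 3.3 shows that this condition, which does not appear in [15], cannot be dropped. Theorem 3.4 shows, for normal errors, that no selector has excess loss $o_p(1/n)$ locally uniformly.

For a single smoother, optimality of cross-validation over a wide range is due to Härdle and Marron [9], and the $n^{-1/10}$ law to Härdle, Hall and Marron [7]. See [13] for full-dimensional local linear fits. That a global penalty can fail for a random design was observed in [8], and penalizing by leverages is a classical remedy. For smooth backfitting, cross-validation is used in [16] and [11], and [18] relates $PLS$ to criteria of AIC type. Recent expansions of the estimator, such as those in [10] and [12], concern deterministic bandwidth sequences. We know of no earlier wide-range optimality theorem or bandwidth limit law for smooth backfitting.

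Our proofs use the projection view of [14] and [10]. The main step is to treat the backfitting operator on a Sobolev space scaled by the bandwidths. This gives a linear approximation whose remainder is of order $\sum_j(nh_j)^{-1}$ up to logarithms, however different the $h_j$ are.

Section 2 treats first-order optimality and Section 3 the second-order theory. Assumptions and proofs are in Section 4.

**2. Optimality over a wide range of bandwidths.** For a kernel $K$ and a scalar bandwidth $h$, let $K^0_h(y)=h^{-1}K(y/h)$. We use the standard normalization

$$K_h(u,x)=K_h^0(x-u)\Big/\int_0^1K_h^0(x-v)\,dv,\qquad u,x\in[0,1].$$

Put $z_j(u,x)=1$ for Nadaraya–Watson fits and $z_j(u,x)=(1,(x-u)/h_j)^\top$ for local linear fits. Let $e_1$ be the first unit vector of the same dimension. For a tuple of functions $f=(f_1,\dots,f_d)$ write $f^+(x)=\sum_je_1^\top f_j(x_j)$. The smooth backfitting estimate is $\widehat m=\widehat f^+$, where $\widehat f$ is a continuous minimizer of

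$$P_n\int_I\Big\{Y-\sum_jf_j(u_j)^\top z_j(u_j,X_j)\Big\}^2\prod_jK_{h_j}(u_j,X_j)\,du.\tag{2.1}$$

The intercept is absorbed in $f_1$. Let $\widehat m^{-i}$ be the fit without observation $i$. Let $\bar f$ be a minimizer of (2.1) with $E$ in place of $P_n$, and call $b=b_h=\bar f^+-m$ the bias.

Put $k_j=K_{h_j}z_j$ and

$$\widehat M_j(u)=P_n\{(k_jz_j^\top)(u,X_j)\},\qquad\widehat\ell_j(u,x)=e_1^\top\widehat M_j(u)^{-1}k_j(u,x).$$

With residuals $\widehat\varepsilon=Y-\widehat m(X)$ and $RSS=P_n(w\widehat\varepsilon^2)$, we consider three criteria:

$$\begin{aligned}
PLS(h)&=RSS(h)\Big\{1+2K(0)\sum_j(nh_j)^{-1}\Big\},\\
PLS^*(h)&=P_n\Big[w\widehat\varepsilon^2\Big\{1+2n^{-1}\sum_j\widehat\ell_j(X_j,X_j)\Big\}\Big],\\
CV(h)&=n^{-1}\sum_iw(X^i)\{Y^i-\widehat m^{-i}(X^i)\}^2 .
\end{aligned}$$

The penalty in $PLS^*$ involves only the leverages of univariate smoothers. Like $PLS$, it needs one backfitting run per bandwidth vector.

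Let $p_j$ and $p_{jl}$ be the marginal densities of $p$. Define

$$q_j(u)=p_j(u)E(w|X_j=u),\qquad s_{jr}(u)=E(w^r\varepsilon^2|X_j=u),\quad r=0,1,2,$$

$$v_j=\int K^2\int_0^1\frac{s_{j0}q_j}{p_j},\qquad\lambda_0=E(w\varepsilon^2),\qquad\lambda_j=\int_0^1s_{j1},$$

$$D(h)=\|b\|_w^2+\sum_j\frac{v_j}{nh_j}.$$

The *balance condition* is

$$K(0)(\lambda_j-\lambda_0)=0,\qquad j=1,\dots,d.\tag{2.2}$$

It holds if all $X_j$ are uniform. It also holds if $w\equiv1$ and $E(\varepsilon^2|X)$ is constant. By a *calibrated criterion* we mean $CV$, $PLS^*$ or, when (2.2) holds, $PLS$.

Let $\Lambda_n=o(n^{1/5})$ grow faster than every power of $\log n$, and put

$$\mathcal H_n=[\Lambda_n/n,\ 1/\Lambda_n]^d .$$

All minimizations run over a nonempty closed set $\mathcal S_n\subset\mathcal H_n$. We write $\widehat h_Q$ for a minimizer of $Q$.

THEOREM 2.1. *Assume* (A1)–(A4), *and use either type of fit. With probability tending to one, the fits and criteria are uniquely defined for all $h\in\mathcal H_n$. Uniformly on $\mathcal H_n$, each of*

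$$ASE,\qquad ISE,\qquad CV-P_n(w\varepsilon^2),\qquad PLS^*-P_n(w\varepsilon^2)$$

*equals $D(h)\{1+o_p(1)\}$, and*

$$PLS-P_n(w\varepsilon^2)=D(h)\{1+o_p(1)\}+2K(0)\sum_j\frac{\lambda_0-\lambda_j}{nh_j}.\tag{2.3}$$

*Consequently, for every calibrated criterion $Q$,*

$$ASE(\widehat h_Q)\big/\min_{\mathcal S_n}ASE\to_p1,$$

*and the same holds for $ISE$.*

For $w\equiv1$, $ISE$ is the excess prediction error over the best additive predictor. The theorem therefore gives optimal prediction among the candidate fits even when the additive model is wrong.

**3. Distance from the optimal bandwidth.** We now add the smoothness assumption (A5). Let $\mu_2=\int y^2K(y)\,dy$, and let $\Pi$ be the projection of $L^2(p)$ onto the additive functions. For local linear fits put $\beta_l=\mu_2m_l''/2$. For Nadaraya–Watson fits put

$$\beta_l=\mu_2\Big(\frac{m_l''}2+\frac{m_l'p_l'}{p_l}+a^l\Big),\qquad a^l=\Pi\Big(p^{-1}\sum_{j\ne l}\theta_{jl}\Big),$$

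$$\theta_{jl}(x_j)=\int_0^1m_l'(v)p_l(v)\,\frac{\partial}{\partial v}\frac{p_{jl}(x_j,v)}{p_l(v)}\,dv .$$

Parametrize the bandwidths by $t_j=n^{2/5}h_j^2$, and set

$$B=(\langle\beta_j,\beta_l\rangle_w)_{j,l},\qquad\Gamma(t)=t^\top Bt+\sum_jv_jt_j^{-1/2}.$$

Under (A6), the strictly convex function $\Gamma$ has a unique minimizer $t^*\in(0,\infty)^d$. Its Hessian there is

$$H=2B+\tfrac34\operatorname{diag}\{v_j(t_j^*)^{-5/2}\}.$$

Define the positive definite matrix $\Sigma$ by

$$\Sigma_{jl}=4E(w^2\varepsilon^2\beta_j\beta_l)+\mathbf 1(j=l)(t_j^*)^{-5/2}\int y^2K'(y)^2dy\int_0^1(s_{j0}s_{j2}+s_{j1}^2).$$

THEOREM 3.1. *Assume* (A1)–(A6). *Suppose that $\mathcal S_n$ contains all $h$ whose parameter $t$ lies in a fixed neighborhood of $t^*$; for example, $\mathcal S_n=\mathcal H_n$. Let $Q$ be a calibrated criterion and let $Z\sim N(0,H^{-1}\Sigma H^{-1})$. Then, jointly,*

$$n^{1/10}\Big(\frac{\widehat h_{Q,j}}{\widehat h_{ASE,j}}-1\Big)_{j\le d}\to_d\Big(\frac{Z_j}{2t_j^*}\Big)_{j\le d},\tag{3.1}$$

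$$n\Big\{ASE(\widehat h_Q)-\min_{\mathcal S_n}ASE\Big\}\to_d\tfrac12Z^\top HZ.\tag{3.2}$$

*The same holds for $ISE$. Any two calibrated criteria $Q,Q'$ satisfy $\widehat h_{Q,j}/\widehat h_{Q',j}=1+o_p(n^{-1/10})$.*

In the homoscedastic case the excess loss has bounds that depend on neither the design nor the components.

COROLLARY 3.2. *In Theorem* 3.1 *take local linear fits, $w\equiv1$ and $E(\varepsilon^2|X)=\sigma^2$. Then the limit in* (3.2) *is distributed as $\sigma^2\sum_{j\le d}\omega_jN_j^2$, where the $N_j$ are independent standard normal and each $\omega_j$ lies between $1$ and*

$$c_K=4\int y^2K'(y)^2dy\Big/\Big(3\int K^2\Big).$$

For the biweight kernel $c_K=4/3$. The limit then lies stochastically between $\sigma^2\chi_d^2$ and $\frac43\sigma^2\chi^2_d$.

THEOREM 3.3. *Under the conditions of Theorem* 3.1, *suppose that* (2.2) *fails. Then for some $c>0$, with probability tending to one,*

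$$|\widehat h_{PLS}-\widehat h_{ASE}|\ge cn^{-1/5},\qquad ASE(\widehat h_{PLS})\ge(1+c)\min_{\mathcal S_n}ASE.$$

For example, let $K(0)>0$, $w\equiv1$, $p_1(u)=\frac12+u$ and $E(\varepsilon^2|X)=p_1(X_1)$. Then $\lambda_1=1$ and $\lambda_0=13/12$. So Corollary 2.3 and (3.10) of [15] need (2.2) as an extra hypothesis. The discrepancy arises in the proof of (6.28) there, where the denominator of the Nadaraya–Watson weights is omitted.

The last result shows that the order in (3.2) cannot be improved. The idea of perturbing the target goes back to the lower bounds of Hall and Marron [6] and Hall and Johnstone [5].

THEOREM 3.4. *Under the conditions of Theorem* 3.1, *let $\varepsilon$ be normal and independent of $X$. There is an additive polynomial $a$ with the following property. No selector $\widetilde h\in\mathcal S_n$ satisfies $ASE(\widetilde h)-\min_{\mathcal S_n}ASE=o_p(1/n)$ both when the regression function is $m$ and when it is $m+n^{-1/2}a$.*

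**4. Assumptions, auxiliary results and proofs.**

4.1. *Assumptions.* The dimension $d$ is fixed.

(A1) $K$ is a symmetric Lipschitz probability density on $\mathbf R$ that vanishes outside $[-1,1]$.

(A2) $p$ is bounded away from zero and infinity on $I$.

(A3) $E(Y^4|X)$ is bounded.

(A4) $w$ is bounded away from zero and infinity on a closed rectangle $J\subset I$ of positive volume, and vanishes elsewhere. Also $\lambda_0>0$, and $E(w\varepsilon|X_j)=0$ for all $j$.

(A5) Each $m_j$ is in $C^2[0,1]$, the $p_j$ and $p_{jl}$ are Lipschitz, and the $q_j$ have bounded variation. For Nadaraya–Watson fits, $J\subset(0,1)^d$.

(A6) $t^\top Bt>0$ for every nonzero $t\in[0,\infty)^d$.

The last condition in (A4) is automatic if $w\equiv1$ or if the additive model is correct. The fixed interior rectangle in (A5) takes the place of the shrinking boundary trimming in [15], which we do not treat. Without (A6), $\Gamma$ has no minimizer. The condition $\lambda_0>0$ implies $v_j>0$ and $\int s_{j1}^2>0$.

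By (A2) the additive functions form a closed subspace of $L^2(p)$. The equations $m_j(X_j)=E(Y|X_j)-\sum_{l\neq j}E\{m_l(X_l)|X_j\}$ show that the $m_j$ are bounded. Hence $E(\varepsilon^4|X)$ is bounded.

4.2. *Auxiliary results.* Positive constants $c,C$ may change from line to line. We write $Z_n=\widetilde O(a_n)$ if the supremum of $|Z_n|/a_n$ over the parameters considered is $O_p(\log^Cn)$. Put

$$\xi=(X,\varepsilon),\qquad\bar\varepsilon=1+|\varepsilon|,\qquad U_ng=n^{-2}\sum_{i\ne i'}g(\xi^i,\xi^{i'}),$$

$$V=\sum_j(nh_j)^{-1},\qquad R=\|b\|_w^2+V.$$

On $\mathcal H_n$ we have $V\le d/\Lambda_n$ and $nR\ge nV\ge\Lambda_n$. Also $R\asymp D$.

LEMMA 4.1. *The following bounds hold uniformly over deterministic families of at most $n^C$ functions $g$.*

(a) *If $g$ maps $I$ to a separable Hilbert space and $r\in\{0,1,2\}$, then*
$$\|(P_n-E)\{g(X)\varepsilon^r\}\|=\widetilde O(n^{-1/2}\|g\|_2+n^{r/4-1}\|g\|_\infty).$$

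(b) *Let $g(\xi,\xi')$ be affine in each of $\varepsilon,\varepsilon'$ and have mean zero in each argument. If $|g|\le\bar\varepsilon\bar\varepsilon'\varrho(X,X')$ with $\varrho$ symmetric, then*
$$U_ng=\widetilde O\big(n^{-1}\|\varrho\|_2+n^{-5/4}\sup_x\|\varrho(x,\cdot)\|_2+n^{-3/2}\|\varrho\|_\infty\big).$$

(c) *If $g$ is as in* (a), *$\|g\|_\infty^2\le Cn$ and $\|E(g\otimes g)\|\le C$, then $\|(P_n-E)(g\otimes g)\|=\widetilde O(n^{-1/2}\|g\|_\infty)$ in operator norm.*

Let $\mathcal L$ and $\mathcal W$ be the Hilbert spaces of tuples $f$ with norms

$$\|f\|^2=\sum_j\int_0^1|f_j|^2,\qquad\|f\|_{\mathcal W}^2=\sum_j\int_0^1(|f_j|^2+h_j^2|f_j'|^2).$$

Brackets without a subscript refer to $\mathcal L$. Put $k(x)=(k_j(\cdot,x_j))_j$ and

$$(T(x)f)_j(u)=k_j(u,x_j)\Big\{z_j(u,x_j)^\top f_j(u)+\sum_{l\ne j}\int k_l(v,x_l)^\top f_l(v)\,dv\Big\}.$$

Since $\int K_h(u,x)\,du=1$, criterion (2.1) equals $P_n\{Y^2-2Y\langle k,f\rangle+\langle f,Tf\rangle\}$.

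Call a constant tuple $(c_je_1)_j$ *null* if $\sum_jc_j=0$. Adding a null tuple changes none of $Tf$, $\langle k,f\rangle$ and $f^+$. Define the self-adjoint operator $N$ by $\langle f,Nf\rangle=\sum_{j\ge2}(\int e_1^\top f_j)^2$. Every $f$ has a unique null shift with $Nf=0$. For an additive function $a$, let $\mathbf a=(a_je_1)_j$ be its components in this normalization. Put

$$A=ET(X)+N,\qquad\widehat A=P_nT(X)+N,\qquad\widehat A^{-i}=\widehat A-n^{-1}T(X^i).$$

When these operators are invertible, the normalized minimizers are $\bar f=A^{-1}E(kY)$ and $\widehat f=\widehat A^{-1}P_n(kY)$. Let $M_j=E\widehat M_j$, let $M$ be multiplication by $(M_j)_j$, and put $\ell_j=e_1^\top M_j^{-1}k_j$.

LEMMA 4.2. *Assume* (A1) *and* (A2). *Uniformly in $h\in(0,1/2]^d$, the matrices $M_j(u)^{\pm1}$ are bounded, $A^{-1}$ is bounded on $\mathcal L$ and on $\mathcal W$, and $A^{-1}=M^{-1}+G$ for an integral operator $G$ with bounded kernel.*

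*Uniformly on any set of at most $n^C$ points of $\mathcal H_n$,*

$$\sup_u|\widehat M_j(u)-M_j(u)|+\|\widehat A-A\|+\max_i\|\widehat A^{-i}-A\|=\widetilde O(V^{1/2}),\tag{4.1}$$

*with operator norms on either space. On such a set, with probability tending to one,*

$$P_n\|T(X)f\|_{\mathcal W}^2\le CnV\|f\|_{\mathcal W}^2\qquad\text{for all }f.\tag{4.2}$$

Define $\psi=k(X)Y-T(X)\bar f$ and the influence function $\phi(x;\xi)=(A^{-1}\psi)^+(x)$. It is additive in $x$ and affine in $\varepsilon$. It has mean zero, because $E\psi=N\bar f=0$. Write $\phi'=\phi(\cdot;\xi')$ and

$$\gamma_{CV}=E\{w\varepsilon\phi(X;\xi)\},\quad\gamma_{PLS^*}=\sum_jE\{w\varepsilon^2\ell_j(X_j,X_j)\},\quad\gamma_{PLS}=K(0)\lambda_0\sum_jh_j^{-1}.$$

THEOREM 4.3. *Assume* (A1)–(A4). *Uniformly on $\mathcal H_n$, for $Q\in\{CV,PLS^*,PLS\}$,*

$$ISE=\|b\|_w^2+n^{-1}E\|\phi\|_w^2+2P_n\langle b,\phi\rangle_w+U_n\langle\phi,\phi'\rangle_w+\widetilde O(RV^{1/2}),\tag{4.3}$$

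$$ASE=ISE+\widetilde O\big(RV^{1/2}+(R/n)^{1/2}\sup_J|b|\big),\tag{4.4}$$

$$\begin{aligned}Q={}&P_n(w\varepsilon^2)+ASE-2P_n(w\varepsilon b)-2U_n\{w(X)\varepsilon\phi(X;\xi')\}\\&+2n^{-1}(\gamma_Q-\gamma_{CV})+\widetilde O(RV^{1/2}).\end{aligned}\tag{4.5}$$

The second-order theory also needs increments in the bandwidth. Fix a compact rectangle $\mathcal T\subset(0,\infty)^d$. Let $h_j=\eta_jt_j^{1/2}$ with $t\in\mathcal T$ and $\bar\eta=\max_j\eta_j\to0$. For a function of $t$, let $|\cdot|_*$ be the sum of its supremum norm and its Lipschitz constant. This norm is submultiplicative. The symbol $O_*$ denotes a bound in this norm.

Let $\partial_j$ be the set of points within $C\eta_j$ of $0$ or $1$, and put

$$\kappa_j(u,x)=\eta_j^{-1}\mathbf 1(|u-x|\le C\eta_j),$$

$$\varrho_0(x,x')=1+\sum_j\kappa_j(x_j,x_j'),\qquad\varrho_1(x,x')=1+\sum_j\eta_j^{-1}\mathbf 1(x_j,x_j'\in\partial_j).$$

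When increments play no role, we take $\eta=h$ and $t=(1,\dots,1)$.

LEMMA 4.4. *Assume* (A1)–(A4).

(a) *For a fixed additive $a\in L^2$, the function $u\mapsto|[A^{-1}E\{k\,a(X)\}-\mathbf a](u)|_*$ tends to zero in $L^2$. It is uniformly $O(\bar\eta)$ if $a$ is Lipschitz.*

(b) *Assume also* (A5). *Then $b=O_*(\bar\eta^2)$ on $J$, and there are functions $b_j^0$ with*
$$\int_J\Big|b-\sum_jb_j^0\Big|_*dx=O(\bar\eta^3).$$
*The functions $t\mapsto\eta_j^{-2}b_j^0(x)$ are bounded in $C^2(\mathcal T)$, uniformly in $x\in J$. For almost every $x\in J$ they converge in $C^2(\mathcal T)$ to $t_j\beta_j(x)$.*

(c) *Assume also* (A5), *and let all $\eta_j$ equal $\eta$. Then*

$$\phi(x;\xi)=\varepsilon\sum_j\frac{K^0_{h_j}(x_j-X_j)}{p_j(X_j)}+O_*\{\bar\varepsilon\varrho_1(x,X)\},\tag{4.6}$$

$$E\Big|\eta^{-2}\langle b,\phi\rangle_w-\varepsilon\sum_jt_j\Pi(w\beta_j)(X)\Big|_*^2\to0.\tag{4.7}$$

4.3. *Proofs.*

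PROOF OF LEMMA 4.1. We first replace $\varepsilon$ by a bounded variable with the same conditional mean. Let $\tau^4=n\log n$, let $U$ be an independent uniform variable, and put $F=\{|\varepsilon|>\tau\}\cup\{U\le\tau^{-4}\}$. Then $\tau^{-4}\le P(F|X)\le C\tau^{-4}$. Let $\varepsilon^*$ equal $\varepsilon$ off $F$ and $E(\varepsilon|X,F)$ on $F$. The Jensen and Cauchy–Schwarz inequalities give

$$|\varepsilon^*|\le C\tau,\qquad E(\varepsilon^{*4}|X)\le C,\qquad|E(\varepsilon^2-\varepsilon^{*2}|X)|\le C\tau^{-2}.$$

Also $E(\varepsilon^*|X)=E(\varepsilon|X)$. With probability tending to one, no observation is changed. The replacement preserves the degeneracy in (b), and it moves the mean in (a) by at most $Cn^{-1/2}\|g\|_2$.

We use three known inequalities, with $x\ge1$ and $C$ universal. For i.i.d. centered Hilbert space variables $\zeta$, Bernstein's inequality [19] gives

$$P\big[\|P_n\zeta\|>Cx\{(E\|\zeta\|^2/n)^{1/2}+\|\zeta\|_\infty/n\}\big]\le2e^{-x}.$$

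For a bounded symmetric degenerate kernel, the inequality of [2], undecoupled by [1], implies

$$P\big[n^2|U_ng|>Cx^2\{n\|g\|_2+n^{1/2}\sup_\xi\|g(\xi,\cdot)\|_2+\|g\|_\infty\}\big]\le Ce^{-x}.$$

If $\|E(g\otimes g)\|\le1$, then Lemma 1 of [17], which holds in separable Hilbert spaces, gives for $y>0$

$$P\{\|(P_n-E)(g\otimes g)\|\ge y\}\le(2n)^2\exp\big[-ny^2/\{\|g\|_\infty^2(16+8y)\}\big].$$

Symmetrize $g$ in (b) and rescale it in (c). Take $x$ to be a large multiple of $\log n$ and $y=xn^{-1/2}\|g\|_\infty$. A union bound completes the proof. □

PROOF OF LEMMA 4.2. The denominator of $K_h(u,x)$ lies in $[1/2,1]$. Therefore

$$|k_j|+h_j|\partial_uk_j|\le C\kappa_j,\tag{4.8}$$

and the same bound holds for $k_jz_j^\top$. At least one half of the kernel window around $u$ lies in $[0,1]$, so the eigenvalues of $M_j(u)$ are bounded below. Thus $M_j^{\pm1}$ and $h_j(M_j^{\pm1})'$ are bounded.

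Write $A=M+S$. The operator $S$ consists of $N$ and the kernels $E\{k_j(u,X_j)k_l(v,X_l)^\top\}$, $j\ne l$. These kernels and $h_j$ times their $u$-derivatives are bounded, by (A2) and (4.8).

To show that $A$ is coercive, let $(U_j,W_j)$, $j\le d$, be independent pairs with densities $K_{h_j}(u,x)$ on $[0,1]^2$. Put $F_j=f_j(U_j)^\top z_j(U_j,W_j)$ and $\alpha_j=EF_j$. Since $p\ge c$,

$$\langle f,ETf\rangle\ge cE\Big(\sum_jF_j\Big)^2=c\sum_j\operatorname{Var}F_j+c\Big(\sum_j\alpha_j\Big)^2.$$

The lower bound on $M_j$, applied to the uniform design, gives $\operatorname{Var}F_j\ge c\|f_j-\alpha_je_1\|^2$. For $j\ge2$ we have $|\alpha_j|\le|\int e_1^\top f_j|+\|f_j-\alpha_je_1\|$. Then $\alpha_1$ is controlled through $\sum_j\alpha_j$. Hence $\langle f,Af\rangle\ge c\|f\|^2$. The remaining deterministic claims follow from

$$A^{-1}=M^{-1}-M^{-1}SA^{-1}=M^{-1}-M^{-1}(S-SA^{-1}S)M^{-1}.\tag{4.9}$$

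For the stochastic claims we use the Sobolev inequality

$$\|f_j\|_\infty^2\le Ch_j^{-1}\|f\|_{\mathcal W}^2.\tag{4.10}$$

Apply Lemma 4.1(c) to $g=(k,k)\in\mathcal W\oplus\mathcal L$. By (4.8) and Young's inequality, $\|g\|_\infty^2\le CnV$ and $\|E(g\otimes g)\|\le C$. So the off-diagonal blocks of $\widehat A-A$ have norm $\widetilde O(V^{1/2})$ as maps from $\mathcal L$ to $\mathcal W$.

The diagonal blocks are multiplications by $\Delta_j=\widehat M_j-M_j$. For fixed $u$, Bernstein's inequality gives

$$|\Delta_j(u)|+h_j|\Delta_j'(u)|\le C(V\log n)^{1/2},$$

with failure probability below any prescribed power of $1/n$. By Fubini's theorem and Markov's inequality, with probability tending to one the exceptional set of $u$ has measure at most $n^{-4}$ for every $h$ considered. Since $\Delta_j$ has Lipschitz constant at most $Cn^2$, the bound on $|\Delta_j|$ extends to all $u$. By (4.10), the exceptional set contributes at most $Cn^{-1}\|f\|_{\mathcal W}^2$ to $\int h_j^2|\Delta_j'f_j|^2$. This proves (4.1) for $\widehat M_j$ and $\widehat A$.

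Finally, (4.8) gives

$$\|T(x)f\|_{\mathcal W}^2\le CnV\sum_j\int\kappa_j(u,x_j)(|f_j|^2+h_j^2|f_j'|^2)(u)\,du,$$

and the analogous bound in $\mathcal L$. Hence $\|T(x)\|\le CnV$, which completes (4.1). Bernstein's inequality for the counts in $O(1/h_j)$ intervals of length $h_j$ gives $\sup_uP_n\kappa_j(u,X_j)\le C$ with probability tending to one. This proves (4.2). □

*Reduction to a grid.* Take a grid in $\mathcal H_n$ whose mesh is a large power of $1/n$. The matrices $\widehat M_j(u)$, and the operators $\widehat A$ and $\widehat A^{-i}$ on $\mathcal L$, are Lipschitz in $h$ with constant $n^C$. By (4.1), with probability tending to one their inverses are therefore bounded on all of $\mathcal H_n$. The first identity in (4.9), applied to the empirical operators, then bounds their inverses by $n^C$ in the supremum norm. It also shows that the fits are continuous.

Hence all fitted values, losses, criteria, averages and $U$-statistics below are Lipschitz in $h$ with constants $O_p(n^C)$, where $C$ does not depend on the mesh. For a fine enough grid, interpolation costs $O_p(n^{-2})$, which is smaller than every remainder we claim. So it suffices to prove the stochastic bounds on the grid.

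PROOF OF THEOREM 4.3. From $\bar f=M^{-1}\{E(kY)-S\bar f\}$ we see that $\bar f_j$ and $h_j\bar f_j'$ are bounded. In particular $R\le C$. We have $\psi_j(u)=k_j(u,X_j)\{\varepsilon+\delta_j(u,X)\}$, where

$$\delta_j(u,X)=m(X)-\bar f_j(u)^\top z_j(u,X_j)-\sum_{l\ne j}\int k_l(v,X_l)^\top\bar f_l(v)\,dv .$$

Thus $\|\psi\|_{\mathcal W}\le C\bar\varepsilon(nV)^{1/2}$. Lemma 4.2 gives

$$\phi(x;\xi)=\sum_j\ell_j(x_j,X_j)\{\varepsilon+\delta_j(x_j,X)\}+O(\bar\varepsilon),\qquad|\phi(x;\xi)|\le C\bar\varepsilon\varrho_0(x,X).\tag{4.11}$$

By Lemma 4.1(a), $\|P_n\psi\|_{\mathcal W}=\widetilde O(V^{1/2})$. Since $\widehat f-\bar f=\widehat A^{-1}P_n\psi$, (4.1) yields

$$\|\widehat f-\bar f\|_{\mathcal W}=\widetilde O(V^{1/2}),\qquad\|\widehat f-\bar f-A^{-1}P_n\psi\|_{\mathcal W}=\widetilde O(V).\tag{4.12}$$

Hence $ISE=\|b+P_n\phi\|_w^2+\widetilde O(VR^{1/2})$.

The variables $\|\phi\|_w^2$, $w\varepsilon\phi(X;\xi)$ and $w\varepsilon^2\ell_j(X_j,X_j)$ are quadratic in $\varepsilon$, with coefficients bounded by $CnV$. For each of them Lemma 4.1(a) gives

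$$n^{-1}(P_n-E)(\cdot)=\widetilde O(Vn^{-1/2}).\tag{4.13}$$

Since $Vn^{-1/2}\le VR^{1/2}\le RV^{1/2}$, expanding the square proves (4.3).

Let $\iota_x\in\mathcal W$ represent the functional $f\mapsto f^+(x)$. By (4.10), $\|\iota_x\|_{\mathcal W}^2\le CnV$. Apply Lemma 4.1(c) to

$$g(x)=w(x)^{1/2}(R^{-1/2}b(x),\iota_x)\in\mathbf R\oplus\mathcal W.$$

The difference $ASE-ISE$ is the quadratic form of $(P_n-E)(g\otimes g)$ at $(R^{1/2},\widehat f-\bar f)$. This vector has squared norm $\widetilde O(R)$, which proves (4.4). In particular,

$$P_n\{w(\widehat\varepsilon-\varepsilon)^2\}=ASE=\widetilde O(R).\tag{4.14}$$

By (A4) and Lemma 4.1(a), $\|P_n(w\varepsilon\iota_X)\|_{\mathcal W}=\widetilde O(V^{1/2})$. Insert (4.12) in the identity

$$RSS=P_n(w\varepsilon^2)+ASE-2P_n\{w\varepsilon(\widehat m-m)\}$$

and use (4.13). This gives (4.5) with $RSS$ in place of $Q$ and $0$ in place of $\gamma_Q$. It remains to show that

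$$Q-RSS=2n^{-1}\gamma_Q+\widetilde O(VR^{1/2}).\tag{4.15}$$

By (4.14), $P_n(w|\widehat\varepsilon^2-\varepsilon^2|)=\widetilde O(R^{1/2})$. By (4.1), $\widehat\ell_j-\ell_j=\widetilde O(V^{1/2}/h_j)$ uniformly. With (4.13), these bounds prove (4.15) for $PLS$ and $PLS^*$.

For $CV$, subtracting the normal equations gives the exact identity

$$\widehat f-\widehat f^{-i}=n^{-1}(\widehat A^{-i})^{-1}\{\psi(\xi^i)-T(X^i)(\widehat f-\bar f)\}.$$

Evaluate it at $X^i$. By (4.1) and (4.10),

$$\widehat m(X^i)-\widehat m^{-i}(X^i)=n^{-1}\phi(X^i;\xi^i)+r_i,$$

$$|r_i|\le\widetilde O(V^{3/2})\bar\varepsilon^i+C(V/n)^{1/2}\|T(X^i)(\widehat f-\bar f)\|_{\mathcal W}.$$

By (4.2) and (4.12), $n^{-1}\sum_ir_i^2=\widetilde O(V^3)$. Also $n^{-1}|\phi(X^i;\xi^i)|\le CV\bar\varepsilon^i$. Expanding the square in $CV$ and using (4.13) and (4.14) proves (4.15). □

PROOF OF LEMMA 4.4. By (A1), $k_j$ and $k_jz_j^\top$ are $O_*(\kappa_j)$. So $M_j^{\pm1}$ and the kernel of $S$ are $O_*(1)$. The resolvent identity shows that $A^{-1}$ is Lipschitz in $t$ as an operator on $\mathcal L$. By (4.9), the kernel of $G$ is $O_*(1)$. Therefore

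$$|(A^{-1}f)_j(u)|_*\le C|f_j(u)|_*+C\sum_l\int|f_l|_*.\tag{4.16}$$

(a) The difference in question equals $A^{-1}E\{k\,a(X)-T\mathbf a\}$. The $j$th component of the expectation is

$$O_*\Big\{\int\kappa_j(u,x)|a_j(x)-a_j(u)|\,dx+\sum_{l\ne j}\iint\kappa_l(v,y)|a_l(y)-a_l(v)|\,dv\,dy\Big\}.$$

Now use (4.16), together with the $L^2$-continuity of translation or the Lipschitz property of $a$.

(b) For $u\notin\partial_j$, the matrix $M_j(u)$ equals $p_j(u)$ or $p_j(u)\operatorname{diag}(1,\mu_2)$, up to $O_*(\eta_j)$. Hence

$$\ell_j(u,x)=K^0_{h_j}(x-u)/p_j(x)+O_*(\eta_j\kappa_j),\qquad u\notin\partial_j.\tag{4.17}$$

Let $f_j^0=M_j^{-1}E\{k_j\,m_j(X_j)\}$ be the univariate population fit. Put $r_j(u,x)=m_j(x)-f_j^0(u)^\top z_j(u,x)$. Then

$$\int k_j(u,x)r_j(u,x)p_j(x)\,dx=0.\tag{4.18}$$

The tuple $A^{-1}ETf^0$ is a null shift of $f^0$. Thus

$$b=(f^0)^+-m+(A^{-1}\zeta)^+,\qquad\zeta=E(kY-Tf^0).$$

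Put $\pi(x,y)=p_{jl}(x,y)/p_l(y)$. Using (4.18) for both $j$ and $l$, we get $\zeta_j(u)=\sum_{l\ne j}\int k_j(u,x)\zeta_{jl}(x)\,dx$ with

$$\zeta_{jl}(x)=\iint K_{h_l}(v,y)r_l(v,y)p_l(y)\{\pi(x,y)-\pi(x,v)\}\,dy\,dv.\tag{4.19}$$

Extend each $m_j$ to a $C^2$ function on $\mathbf R$.

*Local linear fits.* These reproduce linear functions. So Taylor's formula gives $r_j(u,x)=O_*(\eta_j^2)$ for $|u-x|\le C\eta_j$. By (4.19) and (4.16), $A^{-1}\zeta=O_*(\bar\eta^3)$. With $u=x_j$, put

$$b_j^0(x)=\int K^0_{h_j}(y)\rho(y)\,dy,\qquad\rho(y)=m_j(u+y)-m_j(u)-ym_j'(u).\tag{4.20}$$

By (4.17), $e_1^\top f_j^0-m_j-b_j^0$ is $O_*(\eta_j^3)$ off $\partial_j$. It is $O_*(\eta_j^2)$ on $\partial_j$. This gives the first two claims.

*Nadaraya–Watson fits.* Add $(m_j'/p_j)(u)\,y\{p_j(u+y)-p_j(u)\}$ to $\rho(y)$. Expanding the numerator and denominator of $f_j^0-m_j$ gives, off $\partial_j$,

$$f_j^0(u)-m_j(u)=\int K^0_{h_j}\rho+O_*(\eta_j^3)=O_*(\eta_j^2).$$

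On the kernel window $r_l=O_*(\eta_l)$, so the points $v\in\partial_l$ contribute $O_*(\eta_l^3)$ to (4.19). For the other $v$,

$$r_l(v,y)p_l(y)=(m_l'p_l)(v)(y-v)+O_*(\eta_l^2).$$

Since $m_l'p_l$ is Lipschitz and $\partial_v\pi$ is bounded, for $|s|\le C\eta_l$ we have

$$\int_{v\notin\partial_l}(m_l'p_l)(v)\{\pi(x,v+s)-\pi(x,v)\}\,dv=s\theta_{jl}(x)+O(\eta_l^2).$$

To see this, write the difference as an integral of $\partial_v\pi$ and shift $v$. The remainder does not depend on $t$. Hence $\zeta_{jl}=\mu_2h_l^2\theta_{jl}+O_*(\eta_l^3)$.

Integration by parts shows that $\theta_{jl}$ is Lipschitz. Also $\int\theta_{jl}=0$, because $\int\pi(x,v)\,dx=1$. With $\theta_{ll}=0$, the definition of $a^l$ therefore gives

$$p_j(x)E\{a^l(X)|X_j=x\}=\theta_{jl}(x).$$

These equations and (A5) imply that the components of $a^l$ are Lipschitz. They also give $\zeta=\mu_2\sum_lh_l^2E(k\,a^l)+O_*(\bar\eta^3)$. By part (a),

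$$(A^{-1}\zeta)^+=\mu_2\sum_lh_l^2a^l+O_*(\bar\eta^3).$$

Since $J\subset(0,1)^d$, the first two claims hold with $b_j^0=\int K^0_{h_j}\rho+\mu_2h_j^2a^j$.

*Convergence in $C^2$.* For either fit put $\widetilde\rho(y)=\eta_j^{-2}\rho(\eta_jy)$ and $F(s)=\int K(y)\widetilde\rho(sy)\,dy$. Then $\eta_j^{-2}\int K_{h_j}^0\rho=F(t_j^{1/2})$, and

$$F'(s)=\int s^{-2}yK(y/s)\widetilde\rho'(y)\,dy.$$

A second derivative can be placed on $K$. It is continuous in $s$, because dilation is continuous in $L^1$ and $\widetilde\rho'$ is locally bounded. So the $C^2$ norm of $F$ is at most $C\|\widetilde\rho'\|_{L^1[-C,C]}$, which is bounded.

For local linear fits, $\widetilde\rho'(y)\to ym_j''(u)$ in $L^1[-C,C]$. For Nadaraya–Watson fits the limit is $y(m_j''+2m_j'p_j'/p_j)(u)$ at every Lebesgue point $u$ of $p_j'$. Since $F$ is linear in $\widetilde\rho'$, part (b) follows.

(c) Part (a) with $a=m$ gives $\bar f=\mathbf m+O_*(\eta)$. Hence $\delta_j=O_*(\eta)$ on the kernel window, and $\psi_j=O_*(\bar\varepsilon\kappa_j)$. So (4.11) holds in the norm $|\cdot|_*$, and (4.17) gives (4.6).

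By (b) and bounded convergence,

$$\int_J\Big|\eta^{-2}b-\sum_jt_j\beta_j\Big|_*^2dx\to0.\tag{4.21}$$

The kernel $\varrho_0$ defines a uniformly bounded operator on $L^2(I)$. For (4.7) it therefore suffices to show that $E|\langle\beta_j,\phi\rangle_w-\varepsilon a(X)|_*^2\to0$, where $a=\Pi(w\beta_j)$.

Put $\chi_l(u)=e_1p_l(u)E\{a(X)|X_l=u\}$. Since $\phi$ is additive and $A$ is self-adjoint,

$$\langle\beta_j,\phi\rangle_w=\int a\phi p=\langle A^{-1}\chi,\psi\rangle.$$

Off $\partial_l$ we have $\int k_l(u,x)\,dx=e_1$. Continuity of translation thus gives $|\chi-E(k\,a)|_*\to0$ in $L^2$. By (4.16) and (a), $|A^{-1}\chi-\mathbf a|_*\to0$ in $L^2$. By Young's inequality we may replace $A^{-1}\chi$ by $\mathbf a$. Finally,

$$\langle\mathbf a,\psi\rangle=\sum_l\int a_l(u)K_{h_l}(u,X_l)\{\varepsilon+\delta_l(u,X)\}\,du .$$

This converges to $\varepsilon a(X)$ in the required sense, again by continuity of translation. □

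PROOF OF THEOREM 2.1. Existence and uniqueness were shown in the reduction to a grid. The remainders in Theorem 4.3 are $o_p(R)$, since $b$ is bounded and $\Lambda_n$ dominates every power of $\log n$. We evaluate the other terms.

*Deterministic terms.* By Lemma 4.4(a), $\|\bar f-\mathbf m\|\to0$ uniformly on $\mathcal H_n$. With continuity of translation this gives

$$E\int\kappa_j(u,X_j)\delta_j(u,X)^2du\to0,\qquad E\delta_j(X_j,X)^2\to0.$$

At each interior Lebesgue point $u$ of $p_j$, we have $h_j\ell_j(u,u+h_jy)\to K(y)/p_j(u)$, uniformly in $y$. Insert these facts in (4.11). The cross terms with $j\ne l$ in $E\|\phi\|_w^2$ are $O(1)$. Lebesgue differentiation and dominated convergence give

$$E\|\phi\|_w^2=\sum_j\frac{v_j}{h_j}+o(nV),\qquad\gamma_{CV},\ \gamma_{PLS^*}=K(0)\sum_j\frac{\lambda_j}{h_j}+o(nV).$$

*Quadratic terms.* The kernels of both $U$-statistics are degenerate. For the one in (4.5) this uses (A4) and the additivity of $\phi$. By (4.11), both are bounded by $C\bar\varepsilon\bar\varepsilon'\varrho_0$. Lemma 4.1(b) bounds the statistics by $\widetilde O\{(V/n)^{1/2}\}=o_p(R)$.

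*Linear terms.* We have $|\langle b,\phi\rangle_w|\le C\bar\varepsilon\int_J|b(x)|\varrho_0(x,X)\,dx$. The integral has $L^2$ norm at most $CR^{1/2}$ and supremum at most $C(RnV)^{1/2}$. By Lemma 4.1(a),

$$P_n\langle b,\phi\rangle_w=\widetilde O\{(R/n)^{1/2}+Rn^{-1/4}\}=o_p(R).$$

The term $P_n(w\varepsilon b)$ needs more care, because $b$ need not be uniformly small. Cover $\mathcal H_n$ by $O(\log^dn)$ closed subrectangles in which each $h_j$ varies by a factor of at most two. In each of them choose $h^\circ$ minimizing $\|b_h\|_w$. Chebyshev's inequality and a union bound give

$$P_n(w\varepsilon b_{h^\circ})=\widetilde O(n^{-1/2}\|b_{h^\circ}\|_w).$$

This is $o_p(R)$ throughout the subrectangle.

For $h$ in the same subrectangle, $g=b_h-b_{h^\circ}$ is additive, with $\|g\|_w\le2R^{1/2}$ and $|g_j'|\le C/h_j$. Center its components with respect to Lebesgue measure on the sides of $J$. By orthogonality, the constant and the centered components have $L^2$ norms $O(R^{1/2})$. The inequality $\|g_j\|_\infty^2\le C(\|g_j\|_2^2+\|g_j\|_2\|g_j'\|_2)$ on these sides, with $h_j^{-1}\le nR$, gives

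$$\sup_J|g|\le Cn^{1/2}R^{3/4}.$$

By Lemma 4.1(a), $P_n(w\varepsilon g)=\widetilde O\{R(nR)^{-1/4}\}=o_p(R)$.

Substituting these results in Theorem 4.3 proves the expansions. Optimality follows because $P_n(w\varepsilon^2)$ does not depend on $h$. □

PROOF OF THEOREM 3.1. *Step 1: localization.* Lemma 4.4(b) gives $\|b-\sum_jh_j^2\beta_j\|_w=o(\max_jh_j^2)$. With (A6), it follows that

$$D(h)=n^{-4/5}\Gamma(t)\{1+o(1)\}\qquad\text{uniformly on }\mathcal H_n.\tag{4.22}$$

By Theorem 2.1 and strict convexity, the parameter $t$ of every minimizer considered tends to $t^*$ in probability. We may therefore work on a small rectangle $\mathcal T$ centered at $t^*$, with $\eta=n^{-1/5}$. There the remainders in Theorem 4.3 are $\widetilde O(n^{-6/5})$.

*Step 2: reduction.* Define

$$\Gamma_n(t)=\Big\|\eta^{-2}\sum_jb_j^0\Big\|_w^2+\sum_jv_jt_j^{-1/2}.$$

By Lemma 4.4(b), $\Gamma_n\to\Gamma$ in $C^2(\mathcal T)$. So its minimizer $t_n$ tends to $t^*$, and $\Gamma_n(t)-\Gamma_n(t_n)\ge c|t-t_n|^2$ for large $n$. Introduce the degenerate kernels

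$$g_j=\frac{\varepsilon\varepsilon'}{p_j(X_j)p_j(X_j')}\int_0^1K^0_{h_j}(u-X_j)K^0_{h_j}(u-X_j')q_j(u)\,du,$$

$$g_j^\circ=\frac{w(X)\varepsilon\varepsilon'}{p_j(X_j')}K^0_{h_j}(X_j-X_j').$$

By (4.6), both

$$\langle\phi,\phi'\rangle_w-\sum_jg_j\qquad\text{and}\qquad w(X)\varepsilon\phi(X;\xi')-\sum_jg_j^\circ$$

are $O_*(\bar\varepsilon\bar\varepsilon'\varrho_1)$. We have $\|\varrho_1\|_2\le C$ and $\|\varrho_1\|_\infty\le Cn^{1/5}$. By Lemma 4.1(b), the increments from $t_n$ of the $U$-statistics of these two differences are $\widetilde O(n^{-1}|t-t_n|+n^{-2})$.

Next, $E\varrho_1(X,X)\le C$. Bounded variation of $q_j$ gives $Eg_j(\xi,\xi)=v_j/h_j+O_*(1)$. With Lemma 4.4(b), we obtain

$$\|b\|_w^2+n^{-1}E\|\phi\|_w^2=n^{-4/5}\Gamma_n(t)+O_*(n^{-1}).$$

By (4.6) and (4.17), $\gamma_Q=K(0)\sum_j\lambda_j/h_j+O_*(1)$ for every calibrated $Q$.

Put $s=n^{1/10}(t-t_n)$ and

$$\Xi=n^{9/10}\Big\{2P_n\langle b,\phi\rangle_w+\sum_jU_ng_j\Big\},\qquad\Xi^\circ=-2n^{9/10}\Big\{P_n(w\varepsilon b)+\sum_jU_ng_j^\circ\Big\}.$$

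Let $\Xi^Q=\Xi$ for $Q=ASE$ or $ISE$, and $\Xi^Q=\Xi+\Xi^\circ$ for a calibrated criterion. Theorem 4.3 now gives, uniformly on $\mathcal T$,

$$\begin{aligned}n\{Q(t)-Q(t_n)\}={}&n^{1/5}\{\Gamma_n(t)-\Gamma_n(t_n)\}\\&+n^{1/10}\{\Xi^Q(t)-\Xi^Q(t_n)\}+o_p(1+|s|).\end{aligned}\tag{4.23}$$

*Step 3: linearization.* We claim that there are random vectors $W_n$ with bounded second moments such that, for all $\delta>0$,

$$E\sup_{|t-t_n|\le\delta}|\Xi(t)-\Xi(t_n)-(t-t_n)^\top W_n|\le\delta\{o(1)+\omega(\delta)\}.\tag{4.24}$$

Here $\omega$ is bounded and $\omega(0+)=0$. The same holds for $\Xi^\circ$ with vectors $W_n^\circ$.

For the averages we use the following bracketing bound ([20], Example 19.7 and Corollary 19.35). If $|F_t-F_{t'}|\le\dot F|t-t'|$, then

$$E\sup_{|t-t_n|\le\delta}|n^{1/2}(P_n-E)(F_t-F_{t_n})|\le C\delta(E\dot F^2)^{1/2}.$$

By (4.7) and (4.21), the variables $\eta^{-2}\langle b,\phi\rangle_w$ and $\eta^{-2}w\varepsilon b$ are linear in $t$, apart from centered terms with $E\dot F^2\to0$. This settles the averages.

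Each remaining $U$-statistic depends on one coordinate $t_j$ only, and is absolutely continuous in it. With $L(y)=K(y)+yK'(y)$ and $L_h=h^{-1}L(\cdot/h)$,

$$\partial K^0_{h_j}/\partial t_j=-L_{h_j}/(2t_j).$$

The differentiated kernels are degenerate, and a degenerate kernel satisfies $E(U_ng)^2\le2n^{-2}Eg^2$. Young's inequality shows that the derivatives of $n^{9/10}U_ng_j$ and $n^{9/10}U_ng_j^\circ$ are bounded in mean square. By $L^2$-continuity of dilation, they are mean-square continuous in $t_j$, uniformly in $n$. Integrating them from $t_{n,j}$ proves (4.24). Explicitly, with $h$ evaluated at $t_n$,

$$W^\circ_{n,j}=-2n^{1/2}P_n(w\varepsilon\beta_j)+\frac{n^{9/10}}{t_{n,j}}U_n\Big\{\frac{w(X)\varepsilon\varepsilon'}{p_j(X_j')}L_{h_j}(X_j-X_j')\Big\}.$$

*Step 4: the minimizers.* The first term on the right of (4.23) is at least $c|s|^2$. By (4.24), the expected supremum of the absolute value of the second term over $|s|\le2^{r+1}$ is at most $C2^r$. Apply Markov's inequality on the shells $2^r\le|s|\le2^{r+1}$. The probability that the second term falls below $-c|s|^2/2$ for some $|s|\ge2^{r_0}$ is then at most $C2^{-r_0}$. Hence $s=O_p(1)$ for any point of $\mathcal T$ that minimizes $Q$ up to $o_p(1/n)$.

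On bounded sets of $s$, (4.23) and (4.24) give uniformly

$$n\{Q(t)-Q(t_n)\}=\tfrac12s^\top Hs+s^\top W_n^Q+o_p(1),\tag{4.25}$$

where $W_n^Q=W_n$ for the losses and $W_n^Q=W_n+W_n^\circ$ for calibrated criteria. So the minimizer is $\widehat s_Q=-H^{-1}W_n^Q+o_p(1)$. For calibrated $Q$ it follows that

$$\widehat s_Q-\widehat s_{ASE}=-H^{-1}W_n^\circ+o_p(1),$$

$$n\{ASE(\widehat h_Q)-\min ASE\}=\tfrac12W_n^{\circ\top}H^{-1}W_n^\circ+o_p(1).$$

The same holds for $ISE$. Since $h_j=n^{-1/5}t_j^{1/2}$, all claims follow once we show that $W_n^\circ\to_dN(0,\Sigma)$.

*Step 5: normality.* We use the martingale method of Hall [3]. Fix $c\in\mathbf R^d$ and write $c^\top W_n^\circ=\sum_iD_i$, with martingale differences

$$D_i=n^{-1/2}\alpha(\xi^i)+n^{-1}\sum_{i'<i}\Omega(\xi^{i'},\xi^i).$$

Here $\alpha=-2w\varepsilon\sum_jc_j\beta_j$ and

$$\Omega=\eta^{1/2}\varepsilon\varepsilon'\sum_j\frac{c_j}{t_{n,j}}L_{h_j}(X_j-X_j')\Big\{\frac{w(X)}{p_j(X_j')}+\frac{w(X')}{p_j(X_j)}\Big\}.$$

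The terms of $E\Omega^2$ with $j\ne l$ are $O(\eta)$. Integration by parts gives $\int L^2=\int y^2K'(y)^2dy$. By continuity of translation,

$$E\alpha^2+\tfrac12E\Omega^2\to c^\top\Sigma c.$$

Since $E\Omega^4\le C/\eta$, we have $\sum_iED_i^4=O(1/n)$.

Integrating over an independent copy $\xi''$, put $\Omega_1(\xi)=E\{\Omega(\xi,\xi'')\alpha(\xi'')\}$ and $\Omega_2(\xi,\xi')=E\{\Omega(\xi,\xi'')\Omega(\xi',\xi'')\}$. Then $\Omega_1$ is centered, $\Omega_2$ is degenerate, and

$$|\Omega_1|\le C\eta^{1/2}\bar\varepsilon,\qquad|\Omega_2|\le C\eta\bar\varepsilon\bar\varepsilon'\varrho_0.$$

The sum of the conditional variances of the $D_i$ is

$$E\alpha^2+2n^{-3/2}\sum_i(n-i)\Omega_1(\xi^i)+n^{-2}\sum_{i,i'}\{n-\max(i,i')\}\Omega_2(\xi^i,\xi^{i'}).$$

Its mean tends to $c^\top\Sigma c$. The bounds above show that its variance is $O(\eta+n^{-1})$. Convergence of the conditional variances and the Lyapunov condition imply asymptotic normality ([4], Corollary 3.1). □

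PROOF OF COROLLARY 3.2. Here $H=2B+H_0$ with $H_0$ positive diagonal, and $\Sigma=2\sigma^2(2B+c_KH_0)$. The limit in (3.2) has the stated form, with $\omega_j$ the eigenvalues of $H^{-1/2}(2B+c_KH_0)H^{-1/2}$. Since $B$ is positive semidefinite, these lie between $1$ and $c_K$. □

PROOF OF THEOREM 3.3. By (2.3) and (4.22), $n^{4/5}\{PLS-P_n(w\varepsilon^2)\}$ converges in probability, uniformly on $\mathcal T$, to

$$\widetilde\Gamma(t)=\Gamma(t)+2K(0)\sum_j(\lambda_0-\lambda_j)t_j^{-1/2}.$$

If (2.2) fails, then $\nabla\widetilde\Gamma(t^*)\ne0$. So there are $t'\in\mathcal T$ and a neighborhood $\mathcal N\subset\mathcal T$ of $t^*$ with $\widetilde\Gamma(t')<\inf_{\mathcal N}\widetilde\Gamma$. With probability tending to one, the parameter of $\widehat h_{PLS}$ lies outside $\mathcal N$. The parameter of $\widehat h_{ASE}$ tends to $t^*$, which gives the first claim. The second follows from Theorem 2.1 and (4.22), because $\inf_{t\notin\mathcal N}\Gamma(t)>\Gamma(t^*)$. □

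PROOF OF THEOREM 3.4. The function $\beta_1$ is additive and $\|\beta_1\|_w>0$. So we can choose an additive polynomial $a$ with $\nu=(\langle a,\beta_j\rangle_w)_j\ne0$.

The log likelihood ratio of the two models is asymptotically $N(-\vartheta/2,\vartheta)$, where $\vartheta=Ea(X)^2/E\varepsilon^2$. The models are therefore mutually contiguous. If $\widetilde h$ had both properties, then under $m$ it would minimize, up to $o_p(1/n)$, both $ASE$ and

$$ASE'=ASE-2n^{-1/2}P_n\{wa(\widehat m-m)\}+n^{-1}P_n(wa^2).$$

By Steps 1 and 4 above, the first property forces $\widetilde s=-H^{-1}W_n+o_p(1)$.

Apply Lemma 4.1(a) to $wab$ and to $wa\,\iota_X$, and use (4.12). On $\mathcal T$ this gives

$$P_n\{wa(\widehat m-m)\}=\langle a,b\rangle_w+P_n\langle a,\phi\rangle_w+\widetilde O(n^{-4/5}).$$

For bounded $s$, the increment of the second term is $O_p(n^{-3/5})$ by the bracketing bound. Hence (4.21) and (4.25) give, uniformly for bounded $s$,

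$$n\{ASE'(t)-ASE'(t_n)\}=\tfrac12s^\top Hs+s^\top(W_n-2\nu)+o_p(1).$$

Comparing $\widetilde s$ with $-H^{-1}(W_n-2\nu)$ yields

$$n\{ASE'(\widetilde h)-\min ASE'\}\ge2\nu^\top H^{-1}\nu+o_p(1),$$

which is a contradiction. □
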